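# Sampling the Tables: Counting with Subqueries from a Vanishing Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We study counting queries with a correlated subquery when only a uniform sample of the base tables is available. The query counts the objects that have at least $k$ partners in a join of $r$ tables, under an arbitrary black-box predicate. A sample can miss a few decisive tuples, so we let the estimator overlook $B$ tuples and err on a further $\varepsilon$ fraction of the objects. We prove that the optimal sampling rate is $\Theta\big(((k+\ln(1/\varepsilon))/\ln B)^{1/r}\big)$, with no assumption on the data, and we find the leading constant for small $\varepsilon$. The main tool is an exact identity: however its results overlap, a subquery has a random "effective size" that commutes with sampling the tables. We also show that one quantifier alternation forces a constant sampling rate, even when $B$ is linear in the database size.

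## 1. Introduction

Many counting queries decide whether to count an object by running a subquery over other tables.

**Example 1 (unserved customers).** Let `matches` be a user-defined function.

```sql
SELECT COUNT(*) FROM Customer c WHERE NOT EXISTS
  (SELECT * FROM Orders o, Shipment s WHERE matches(c,o,s));
```

We would like to answer this query from a stored sample of each table. On the sample, however, almost every customer with few matches looks unserved. Walenz, Sintos, Roy, and Yang [1] point out this difficulty for nested aggregates and work around it. They sample only the outer objects, guided by a learned classifier, and evaluate the subquery in full for each one. Their method therefore needs the complete inner tables. We ask whether those tables can be sampled too, and at what rate.

One obstacle cannot be removed. If a single shipment is the only match of every customer, a small sample will probably miss it. We therefore allow the estimator to overlook $B$ inner tuples.

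With this allowance, a vanishing sample suffices for every join predicate. Suppose the subquery joins $r$ tables and compares its result size with $k$, and we tolerate additive error $\varepsilon$ in the fraction of objects counted. We prove that the optimal sampling rate is

$$
p^*=\Theta\left(\Big(\frac{k+\ln(1/\varepsilon)}{\ln B}\Big)^{1/r}\right). \tag{1}
$$

When $k=o(\ln(1/\varepsilon))$ and $\ln(1/\varepsilon)=o(\ln B)$, we obtain the sharp threshold

$$
p^*=(1+o(1))\Big(\frac{2\ln(1/\varepsilon)}{\ln B}\Big)^{1/r}. \tag{2}
$$

For instance, with $N$ inner tuples, fixed $k$ and $\varepsilon$, and $B=N^{0.01}$, a sample of $\Theta(N/(\ln N)^{1/r})$ tuples is necessary and sufficient.

Logarithmic savings are known for counting distinct values and for population recovery [2, 13], where the data splits into disjoint groups. A join has no such structure. The results for one object can overlap arbitrarily, and different objects can share tuples. We handle overlap with an exact identity: the probability that a sampled $r$-way join is empty is a mixture of the same probabilities for joins with *disjoint* results. We handle sharing with two small pilot samples. In the end, an arbitrary predicate needs asymptotically the same rate as an equi-join.

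We also find where such savings stop. A filter with a given quantifier prefix can always be counted from a vanishing sample if and only if the prefix has no alternation.

## 2. Problem Definition

Let $\mathcal O$ be a finite set of objects, and let $D$ be the set of all $N$ tuples in the inner tables. Let $\theta(o,t_1,\dots,t_r)$ be any predicate. It may test which table each tuple comes from, so self-joins are included.

A *witness* of $o$ is a sequence $(t_1,\dots,t_r)\in D^r$ that satisfies $\theta$ with $o$. Its *support* is the set of its tuples, and it *lies in* $Z\subseteq D$ if its support does. Define

$$
F(Z)=\text{the fraction of objects with at least $k$ witnesses in } Z .
$$

We want to estimate $F(D)$. The filter `EXISTS` is the case $k=1$. The filters `NOT EXISTS` and `COUNT(*) < k` are complements.

A *$p$-sample* contains each tuple independently with probability $p$. An estimator at rate $p$ knows $\theta$ and the table sizes, receives a $p$-sample of $D$, and may draw uniformly random objects. Put $F_B=\min_{|X|\le B}F(D\setminus X)$. The estimator is *$(B,\varepsilon)$-accurate* if, on every input, its output satisfies

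$$
F_B-\varepsilon\le \hat F\le F(D)+\varepsilon
$$

with probability at least $2/3$. Let $p^*$ be the infimum of the rates at which such an estimator exists for every $\theta$.

Throughout, $r$ is fixed, $B$ is sufficiently large in terms of $r$, and $\varepsilon\le10^{-3}$. We also assume $k+\ln(1/\varepsilon)\le c\ln B$ for a small absolute constant $c$. Hidden constants are absolute unless marked with $r$.

**Example 2 (few neighbors and skybands).** Two running examples of [1] have $r=1$ and use the same point set for $\mathcal O$ and $D$. For the $k$-skyband, $\theta(o,t)$ says that $t$ dominates $o$. For the neighbor query, it says that $\|o-t\|\le\rho$.

For the neighbor query in a $d$-dimensional normed space, overlooking tuples is harmless. An object whose status changes when $X$ is deleted is within distance $\rho$ of $X$. So $5^d|X|$ balls of radius $\rho/2$ cover all such objects. Each ball holds at most $k-1$ of them outside $X$, because these remain neighbors of one another. Hence

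$$
F(D)-F_B\le 5^dkB/N. \tag{3}
$$

## 3. Baseline Methods

Suppose first that each witness consists of $r$ tuples used by no other witness. An object with $K$ witnesses then has $J\sim\mathrm{Bin}(K,u)$ witnesses in a $p$-sample, where $u=p^r$. We use the convention $0^0=1$.

**Running the query on the sample.** This reports $\mathbf 1[J=0]$ in place of $\mathbf 1[K=0]$, and its bias can be $1-u$. The unbiased alternative $(1-1/u)^J$ can have enormous variance.

**Population recovery.** The right compromise is due to Polyanskiy, Suresh, and Wu [2], following Moitra and Saks [3]; see also [4]. We use it in the following form.

**Lemma 1.** For $0<u\le1/3$ and $\lambda>0$, there is a real function $g$ with $|g|\le e^{\lambda(1/u-2)}$ such that, for every integer $K\ge0$,

$$
\big|\mathbb E\,g(\mathrm{Bin}(K,u))-\mathbf 1[K=0]\big|\le e^{-\lambda}.
$$

**From emptiness to thresholds.** If we discard each of $a$ witnesses independently with probability $y$, none remains with probability $y^a$. Interpolation recovers a threshold from such probabilities.

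**Lemma 2.** For $\ell\ge1$, there are $y_0,\dots,y_m\in[0,1]$ and reals $b_0,\dots,b_m$ with $\sum_i|b_i|\le\beta=e^{O(k+\sqrt{k\ell})}$ such that, for every integer $a\ge0$,

$$
\Big|\sum_i b_iy_i^a-\mathbf 1[a<k]\Big|\le e^{-\ell}.
$$

Appendix A proves both lemmas. They do not suffice for a general join. Overlapping witnesses make $J$ non-binomial, and shared tuples prevent the large values of $g$ from averaging out over the objects.

## 4. Counting from Table Samples

### 4.1 A Count That Commutes with Sampling

For a finite family $G$ of sets, let $G_t$ consist of the members contained in a $t$-sample of the ground set. The following theorem replaces the number of witnesses by a quantity that is exactly binomial under sampling. The proofs for this section are in Appendix B.

**Theorem 1 (effective size).** Let $G$ be a finite family of nonempty sets, each of size at most $r$. There is a random nonnegative integer $K(G)$, unique in distribution, such that

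$$
\Pr[G_t=\emptyset]=\mathbb E\,(1-t^r)^{K(G)}\qquad(0\le t\le1).
$$

Almost surely, $K(G)=0$ if and only if $G$ is empty. Moreover, if we first draw $G_p$ and then draw its effective size, then

$$
K(G_p)\ \overset{d}{=}\ \mathrm{Bin}\big(K(G),\,p^r\big).
$$

For disjoint $r$-sets, $K(G)=|G|$. For $G=\{\{a,b\},\{b,c\}\}$ and $r=2$, put $z=1-t^2$. Then

$$
\Pr[G_t=\emptyset]=1-2t^2+t^3=\tfrac12z+\tfrac38z^2+\tfrac1{16}z^3+\cdots,
$$

so $K(G)$ equals $1,2,3,\dots$ with probabilities $\frac12,\frac38,\frac1{16},\dots$. The content of the theorem is that these coefficients are never negative.

### 4.2 Reducing the Witnesses

We use three independent samples of $D$. The samples $S_1$ and $S_2$ have rate $p_0=1/\ln^2B$, and $S_3$ has rate $u^{1/r}$, with $u$ chosen below. One sample at rate $u^{1/r}+2p_0$ supplies all three: thin it to the rate of their union, then draw each tuple's memberships conditionally on its being in the union.

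The *residual* of a witness is its support minus $S_1$. Order the witnesses of an object by residual size, breaking ties by tuple identifiers. A witness $w$ is *kept* if fewer than $k$ earlier witnesses have residuals contained in that of $w$.

**Lemma 3.** If $S_1\subseteq Z\subseteq D$ and an object has at least $k$ witnesses in $Z$, then it has at least $k$ kept witnesses in $Z$. The expected number of kept witnesses of any object is at most $\kappa=k^2(2/p_0)^r$.

The counting argument adapts the minimal fragments of Park and Pham [5], which build on [6].

### 4.3 Pruning Shared Tuples

Draw $n=\lfloor B/(100r\kappa)\rfloor$ independent *pilot* objects. An object *flags* a nonempty set $\tau$ if one of its kept witnesses has a residual $\sigma$ with

$$
\tau\subseteq\sigma\subseteq\tau\cup S_2.
$$

A kept witness of any object *survives* if its residual contains no set flagged by a pilot object. Let $U(o)$ be the union of the residuals of the surviving witnesses of $o$. Let $F'$ be the fraction of objects with at least $k$ surviving witnesses.

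**Lemma 4.** With probability at least $0.99$, we have $F_B\le F'\le F(D)$. For two further independent uniform objects $o,o'$,

$$
\gamma:=\Pr[U(o)\cap U(o')\ne\emptyset]\le(\ln B)^{O_r(1)}/B,
$$

where the probability includes $S_1$, $S_2$, and the pilot objects.

### 4.4 The Estimator

Let $\eta=\varepsilon/3$. Take $y_i,b_i,\beta$ from Lemma 2 with $\ell=\ln(1/\eta)$. For a sufficiently large constant $C_r$, set

$$
\lambda=\ln(\beta/\eta),\qquad u=\frac{2\lambda}{\ln B-C_r\ln\ln B}.
$$

Our standing assumptions give $u\le1/3$. Take $g$ from Lemma 1.

Draw $n$ new objects. For each drawn object $o$, do the following with fresh randomness.

1. For each $i$, discard each surviving witness of $o$ independently with probability $y_i$. Let $G^i$ be the family of remaining residuals, and let $G^i[S_3]$ consist of those contained in $S_3$.
2. If $\emptyset\in G^i$, put $Z_i=0$. Otherwise, draw $K(G^i[S_3])$ and put $Z_i=g(K(G^i[S_3]))$.
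3. Put $Y=1-\sum_ib_iZ_i$.

Return the average $\hat F$ of the $n$ values of $Y$.

This procedure needs only sampled tuples. Step 2 involves only witnesses in $S_1\cup S_3$. Whether such a witness is kept and survives depends only on witnesses in $S_1\cup S_2\cup S_3$.

**Theorem 2.** For every predicate $\theta$, the estimator is $(B,\varepsilon)$-accurate and draws at most $B/\ln^2B$ objects. Its sampling rate is

$$
\left(\frac{2\ln(1/\varepsilon)+O\big(k+\sqrt{k\ln(1/\varepsilon)}\big)}{\ln B-C_r\ln\ln B}\right)^{1/r}+\frac2{\ln^2B}.
$$

For fixed $k$ and $\varepsilon$, a variant uses rate $O_{k,\varepsilon}((\ln B)^{-1/r})$ and runs in time polynomial in $B$ and the sample size, counting each evaluation of $\theta$ as one step.

Apply the theorem with accuracy $\varepsilon/2$ and $B=\lfloor\varepsilon N/(2\cdot5^dk)\rfloor$. By (3), we get a guarantee with no deletion allowance.

**Corollary 1.** Suppose $d+k+\ln(1/\varepsilon)\le c'\ln N$ for a small absolute constant $c'$. For any $N$ points in a $d$-dimensional normed space, the number of points with fewer than $k$ neighbors can be estimated within $\varepsilon N$, with probability $2/3$, from $O\big(N(k+\ln(1/\varepsilon))/\ln N\big)$ random points in expectation.

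## 5. Limits of Table Samples

### 5.1 The Rate Is Optimal

The hard instances are equi-joins whose witnesses are hidden among incomplete matches. A sample then reveals a witness only by containing all $r$ of its tuples. The proof is in Appendix C.

**Theorem 3.** There is an equi-join predicate for which every $(B,\varepsilon)$-accurate estimator has a rate $p$ with

$$
p^r=\Omega\Big(\frac{k+\ln(1/\varepsilon)}{\ln B}\Big)
\quad\text{and}\quad
p^r\ge\frac{2\ln(1/\varepsilon)-O(\ln\ln(1/\varepsilon))}{\ln B+4\ln(1/\varepsilon)}.
$$

This holds even if all objects are known and each inner table has the same prescribed size, which may be any integer at least $B^{37}$.

Theorems 2 and 3 together prove (1) and (2).

### 5.2 One Alternation Needs a Constant Rate

Now let $F(Z)$ be the fraction of objects satisfying a quantified filter on the inner database $Z$. Consider

$$
\exists y\in R_1\ \forall z\in R_2:\ \theta(o,y,z),
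$$

which is a `NOT EXISTS` nested inside an `EXISTS`. The next theorem is proved in Appendix D.

**Theorem 4.** There is a predicate $\theta$ and, for infinitely many $N$, two distributions of databases with the same objects and table sizes, such that:

- With probability $1-o(1)$, every $X$ with $|X|\le N/200$ gives $F(D\setminus X)\ge4/5$ under the first distribution and $F(D\setminus X)\le1/5$ under the second.
- Their samples at rate $10^{-5}$ have total variation distance $o(1)$.

Call a quantifier prefix *samplable* if the following holds for all $p,\varepsilon>0$ and some $B=B(p,\varepsilon)$. For every $\theta$, some estimator at rate $p$ comes within $\varepsilon$ of the interval spanned by $\{F(D\setminus X):|X|\le B\}$, with probability $2/3$ on every input.

**Corollary 2.** The samplable prefixes are exactly $\exists^r$ and $\forall^r$.

*Proof.* Theorem 2 covers $\exists^r$, and Theorem 4 excludes $\exists\forall$. Negation gives the cases $\forall^r$ and $\forall\exists$. In a longer prefix with an alternation, let the extra variables range over $R_1$ and let $\theta$ ignore them. In the construction of Theorem 4, $R_1$ stays nonempty after the deletions. ∎

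## 6. Related Work

**Sampling for approximate query processing.** The difficulty of joining samples is classical [9]. Huang et al. [10] and Liu and Wang [11] analyze aggregates over flat joins. Joshi and Jermaine [12] treat (`NOT`) `EXISTS` subqueries and reduce variance by learning a model of the data. The approach of [1] handles more general filters than ours, but needs exact evaluations of them. Our accuracy notion resembles the deletion-based guarantees used in differential privacy [19].

**Estimating the unseen.** The $N/\log N$ phenomenon for distinct values is due to Valiant and Valiant [13], with refinements in [14, 15]. The closest result to ours is [2]. It gives the constant $2$ in (2) for independent binomial observations, and our lower bound adapts its analytic method. Our contribution is to reduce arbitrary joins to that setting at asymptotically no cost in the rate.

**Sampled graphs.** Zhang, Kolaczyk, and Spencer [17] estimate degree distributions by regularized inversion. Klusowski and Wu [16] estimate the number of connected components. They identify the obstacle posed by a star, and obtain sublinear bounds for chordal graphs with degree restrictions and for unions of cliques. We restrict neither the degrees nor the structure. Classifying formulas by quantifier prefix follows Alon et al. [20], whose setting is property testing in dense graphs.

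**Random subsets.** Janson's inequality and its refinements [18] approximate $\Pr[G_t=\emptyset]$ when the overlaps are limited. Theorem 1 is exact and holds for all overlaps. We know of no earlier statement of it.

## 7. Conclusion and Future Work

We have determined the sampling rate needed to count with a correlated subquery under an arbitrary join predicate. The rate tends to zero exactly for prefixes without alternation. It does so only logarithmically, so large worst-case savings require something beyond uniform table samples, such as the exact evaluations of [1].

Our estimator with the sharp constant can take exponential time to draw $K(G)$. Whether that constant is attainable in polynomial time remains open. It would also be useful to find join predicates that admit better rates, and to extend the results to coordinated samples.

## Appendix A. Details on the Baseline Methods

**Proof of Lemma 1.** Put $A=1/u-1\ge2$, and

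$$
z(\zeta)=\frac{\zeta-1}{\zeta+1},\qquad h(\zeta)=\frac{2e^{\lambda(\zeta-1)}}{\zeta^2-1}.
$$

In the strip $0\le\operatorname{Re}\zeta\le A$, we have $|z|\le1$, and $h$ decays quadratically. The only possible pole of $z^Kh$ there is at $1$, with residue $\mathbf 1[K=0]$. Hence

$$
\mathbf 1[K=0]=\frac1{2\pi}\int_{\mathbb R}(z^Kh)(A+is)\,ds-\frac1{2\pi}\int_{\mathbb R}(z^Kh)(is)\,ds .
$$

The last term has absolute value at most $e^{-\lambda}$.

On the other line, $z(A+is)=1-u+u\,w(s)$, where $w(s)=(ius-1)/(ius+1)$ has modulus $1$. Define

$$
g(j)=\frac1{2\pi}\int_{\mathbb R}w(s)^j\,h(A+is)\,ds ,
$$

which is real by conjugate symmetry. Since $\mathbb E\,w^{\mathrm{Bin}(K,u)}=(1-u+uw)^K$, the first term above equals $\mathbb E\,g(\mathrm{Bin}(K,u))$. Finally, $|(A+is)^2-1|\ge1+s^2$ gives $|g|\le e^{\lambda(A-1)}$. ∎

**Proof of Lemma 2.** Put $m=2k+\lceil\sqrt{k\ell}\,\rceil$, $\delta=(4e)^{-2}e^{-2\ell/m}$, and $y_i=\delta i/m$. Let $L_i(y)$ be the Lagrange basis polynomials for these nodes. Let $b_i$ be the sum of the coefficients of $1,y,\dots,y^{k-1}$ in $L_i$.

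For $a\le m$, we have $\sum_iy_i^aL_i(y)=y^a$, so $\sum_ib_iy_i^a=\mathbf 1[a<k]$ exactly.

In the variable $y/\delta$, the coefficients of $L_i$ have absolute sum at most $(2m)^m/(i!\,(m-i)!)$. Summing over $i$ gives $(4m)^m/m!\le(4e)^m$. Thus

$$
\sum_i|b_i|\le\beta:=(4e)^m\delta^{-k}=e^{O(k+\sqrt{k\ell})}.
$$

For $a>m$, the error is at most $\beta\delta^m\le(4e)^m\delta^{m/2}=e^{-\ell}$. ∎

## Appendix B. Details on the Estimator

**Proof of Theorem 1.** Write $\phi_G(t)=\Pr[G_t=\emptyset]$ and $z=1-t^r$. We show by induction on the size of the ground set $V$ that $\phi_G$ is a power series in $z\in[0,1)$ with nonnegative coefficients. For the induction we allow $\emptyset\in G$, in which case $\phi_G=0$. If $G$ is empty, then $\phi_G=1$.

In all other cases, differentiate with respect to each element's inclusion probability. This gives the Margulis–Russo formula

$$
-\phi_G'(t)=\sum_{v\in V}\Pr\big[T\text{ contains no member of }G,\text{ but }T\cup\{v\}\text{ does}\big],
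$$

where $T$ is a $t$-sample of $V\setminus\{v\}$.

Order $G$, and split this event according to the first member $e$ contained in $T\cup\{v\}$. Necessarily $v\in e$. The event for $(v,e)$ says exactly that $e\setminus\{v\}\subseteq T$ and that $T\setminus e$ contains no member of

$$
G^{v,e}=\{e'\setminus e:\ e'\in G,\text{ and either }v\notin e'\text{ or }e'\text{ precedes }e\}.
$$

These two conditions are independent, so the event has probability $t^{|e|-1}\phi_{G^{v,e}}(t)$. Since $dz/dt=-rt^{r-1}$,

$$
\frac{d\phi_G}{dz}=\frac1r\sum_{e\in G}\sum_{v\in e}(1-z)^{-(1-|e|/r)}\,\phi_{G^{v,e}}.
$$

Each $G^{v,e}$ has members of size at most $r$ on the smaller ground set $V\setminus e$. Also, $(1-z)^{-\alpha}$ has nonnegative coefficients for $\alpha\ge0$. So the right side has nonnegative coefficients. Integrating from $z=0$, where $\phi_G\ge0$, completes the induction.

When all members are nonempty, $\phi_G(t)\to1$ as $t\to0$. The coefficients therefore sum to $1$ and define the law of $K(G)$. The constant coefficient is $\phi_G(1)=\mathbf 1[G\text{ is empty}]$.

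Finally, a $t$-sample of a $p$-sample is a $pt$-sample. Therefore

$$
\mathbb E\,z^{K(G_p)}=\phi_G(pt)=\mathbb E\,(1-p^r+p^rz)^{K(G)}.
$$

The right side is the generating function of $\mathrm{Bin}(K(G),p^r)$. ∎

**Proof of Lemma 3.** Suppose $w$ lies in $Z\supseteq S_1$. Every witness whose residual is contained in that of $w$ also lies in $Z$. So the first $k$ witnesses in $Z$ are kept.

For the expectation, fix for every $Z\subseteq D$ a list of $k$ witnesses in $Z$, or all of them if there are fewer. The lists do not depend on $S_1$.

Let $T$ be the residual of a kept witness $w$, and put $Z=S_1\cup T$. Every witness in $Z$ has its residual inside $T$. At most $k-1$ have a strictly smaller residual, because all of those precede $w$. The list for $Z$ either has $k$ entries or contains $w$, so some listed witness has residual $T$.

Thus $T$ is a subset of the support of a witness listed for $Z$. Given $Z$, there are at most $k2^r$ choices for $T$, and each determines $S_1=Z\setminus T$. Also,

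$$
\Pr[S_1=Z\setminus T]\le p_0^{-r}\Pr[S_1=Z].
$$

Summing over $Z$ bounds the expected number of distinct kept residuals by $k(2/p_0)^r$. At most $k$ kept witnesses share a residual. ∎

**Proof of Lemma 4.** Let $X$ be the union of the kept residuals of the pilot objects. Then $\mathbb E|X|\le r\kappa n\le B/100$, so $|X|\le B$ with probability at least $0.99$. The set $X$ avoids $S_1$, and every kept witness that avoids $X$ survives. Lemma 3 gives $F(D\setminus X)\le F'\le F(D)$.

To bound $\gamma$, draw $M=n+2$ independent objects, and let $\kappa_i$ be the number of kept witnesses of the $i$th. Put $s=3\lceil2p_0^{-r}\ln M\rceil$. Call a nonempty set $\tau$ a *core* if there are $s$ kept residuals, belonging to distinct indices, whose pairwise intersections all equal $\tau$. The cores do not depend on $S_2$, and there are at most $2^r\sum_i\kappa_i$ of them.

Fix such residuals for each core, and divide them into three equal groups. Their parts outside $\tau$ are disjoint, so these parts lie in $S_2$ independently, each with probability at least $p_0^r$. A group has no such part in $S_2$ with probability at most $M^{-2}$. Hence, except with probability $3\cdot2^r\kappa/M$, every core is flagged by at least three indices.

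Let $U_i$ be the union of those kept residuals of index $i$ that contain no core. We claim that each tuple $v$ belongs to at most $\Lambda=r!\,s^r$ of the sets $U_i$.

Suppose not. For each such index, choose one core-free kept residual containing $v$. Remove $v$, and pad the set to size $r$ with new elements used nowhere else. The resulting sets are distinct. The sunflower lemma [7] says that more than $r!\,(s-1)^r$ distinct $r$-sets include $s$ whose pairwise intersections are all equal. Undoing the padding and restoring $v$ yields a core inside the chosen residuals, a contradiction.

So at most $r\Lambda\sum_i\kappa_i$ ordered pairs $i\ne j$ have $U_i\cap U_j\ne\emptyset$.

For a pair $i\ne j$, regard the other $n$ objects as the pilot. If every core is flagged by three indices, then every core is flagged by this pilot. In that case $U(o_i)\subseteq U_i$ and $U(o_j)\subseteq U_j$. By symmetry among the pairs,

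$$
\gamma\le\frac{r\kappa\Lambda}{M-1}+\frac{3\cdot2^r\kappa}{M}.
$$

The quantities $\kappa$, $\Lambda$, and $B/n$ are all at most $(\ln B)^{O_r(1)}$. ∎

**Proof of Theorem 2.** Let $\mathcal H$ consist of $S_1$, $S_2$, and the pilot objects.

*Bias.* Fix $\mathcal H$ and an object with $a$ surviving witnesses. By Theorem 1 and Lemma 1, the expectation of $Z_i$ given $G^i$ is within $e^{-\lambda}$ of $\mathbf 1[G^i\text{ is empty}]$. If $\emptyset\in G^i$, both quantities are $0$. The family $G^i$ is empty with probability $y_i^a$. By Lemma 2, the expectation of $Y$ is within $\eta+\beta e^{-\lambda}=2\eta$ of $\mathbf 1[a\ge k]$. Hence

$$
\big|\mathbb E[\hat F\mid\mathcal H]-F'\big|\le2\eta .
$$

*Variance.* We always have $|1-Y|\le W:=\beta e^{\lambda(1/u-2)}$, and

$$
W^2\le\eta^2e^{2\lambda/u}=\eta^2B/(\ln B)^{C_r}.
$$

Given $\mathcal H$, the value $Y$ of an object $o$ depends on $S_3$ only through $S_3\cap U(o)$. Given also two drawn objects, their values are independent unless their sets $U(o)$ intersect. The objects themselves are drawn independently. So

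$$
\mathbb E\operatorname{Var}(\hat F\mid\mathcal H)\le W^2(1/n+\gamma)\le\eta^2/100,
$$

by Lemma 4 and the choice of $C_r$. Chebyshev's inequality gives $|\hat F-F'|\le3\eta=\varepsilon$ with probability at least $0.99$. Lemma 4 now proves accuracy.

*Polynomial time.* For this variant, take $u=C(\lambda+1)^2/\ln B$ with $C$ a large constant, and put $q=\lceil(\lambda+1)^2/u\rceil$. With $T_q$ the Chebyshev polynomial, define

$$
P(x)=\sum_{j=0}^qc_jx^j=\frac{T_q(2xe^{u/q}-1)}{T_q(2e^{u/q}-1)}.
$$

Then $P(1)=1$ and $\sum_j|c_j|\le e^{O(q)}$. The denominator is at least $\frac12(1+2\sqrt{u/q})^q$. So $|P|\le2e^{-\sqrt{uq}}\le e^{-\lambda}$ on $[0,e^{-u/q}]$.

Thin $S_3$ to a sample $S^{(j)}$ of overall rate $(1-e^{-ju/q})^{1/r}\le u^{1/r}$. In Step 2, use

$$
Z_i=\sum_jc_j\,\mathbf 1\big[G^i[S^{(j)}]\text{ is empty}\big].
$$

This is $0$ if $\emptyset\in G^i$. Otherwise, by Theorem 1, its expectation given $G^i$ is $\mathbb E\,P(e^{-uK(G^i)/q})$. The bias bound is therefore unchanged. For fixed $k$ and $\varepsilon$, and large $C$ and $B$, we have $W\le\beta e^{O(q)}\le B^{1/3}$, so the variance bound also holds. The variant only enumerates witnesses in the sample and tests set inclusions. ∎

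## Appendix C. Details on the Lower Bound

In this appendix, $n=\lceil B/\varepsilon^2\rceil\le B^2$. *Thinning* a distribution of $K$ means passing to the distribution of $\mathrm{Bin}(K,u)$.

**Lemma 5.** Let $1/\ln^2B\le u\le1/3$. Suppose that distributions $\mu_+,\mu_-$ on the nonnegative integers satisfy:

1. The probabilities $\alpha_\pm=\mu_\pm(K\ge k)$ differ by at least $7\varepsilon$.
2. The $n$-fold products of their thinnings have total variation distance at most $1/4$.
3. $\mu_\pm(K>B^5)=o(1/n)$.

Then no estimator at rate $p=u^{1/r}$, or at a lower rate, is $(B,\varepsilon)$-accurate on the instances below.

*Proof.* A sample can be thinned, so it suffices to treat $p=u^{1/r}$.

There are $n$ objects and $r$ inner tables with columns (object, key). A witness of $o$ takes one tuple from each table, all with object $o$ and the same key. Draw the numbers $K_o$ independently from $\mu_+$, or independently from $\mu_-$. By condition 3, we may ignore the event that some $K_o$ exceeds $B^5$.

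Give each object $K_o$ *full* keys, which appear in all tables. For each nonempty proper subset $J$ of the tables, also give it $B^{15}$ *decoy* keys that appear exactly in $J$. Each table now has at most $B^{18}$ tuples. Pad it to the prescribed size with tuples that belong to no object. Assign keys and tuple identifiers by random injections into a fixed, sufficiently large range.

Up to these random names, the sample consists of two kinds of counts:

- for each object and each nonempty set $J$ of tables, the number of its keys seen in exactly $J$;
- for each table, the number of padding tuples seen.

We show that only the counts of completely seen keys carry information. Shifting a binomial variable of variance $\sigma^2$ by one, or adding one trial, changes its law by $O(1/\sigma)$ in total variation. Here $p(1-p)=\Omega_r(1/\ln^2B)$. So we may replace each padding count by a binomial whose number of trials is the prescribed table size. The total cost is $O_r(B^{18}\ln B/B^{18.5})=o(1)$.

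Next, condition on how each full key is seen. Condition also on which decoys are seen in some but not all of their tables, and on how those are seen. Each remaining decoy is seen entirely or not at all, independently. With probability $1-o(1)$, every pair $(o,J)$ with $J$ nonempty and proper has $\Omega_r(B^{15})$ remaining decoys. These add an independent binomial of variance $\Omega_r(B^{15}/\ln^2B)$ to the count for $(o,J)$.

There are at most $B^7$ full keys. Removing the contributions of the partially seen ones therefore costs $O_r(B^7\ln B/B^{7.5})=o(1)$.

What remains is the vector $(\mathrm{Bin}(K_o,u))_o$, together with independent data whose law does not depend on the $K_o$. By condition 2, the two sample distributions are within $1/4+o(1)$.

Each tuple affects at most one object, so $F(D)-F_B\le B/n\le\varepsilon$. By Chebyshev's inequality, $|F(D)-\alpha_\pm|\le\varepsilon$ with probability $1-o(1)$. An accurate estimator would thus be within $3\varepsilon$ of $\alpha_\pm$ with probability $2/3-o(1)$. By condition 1, this requires total variation distance at least $1/3-o(1)$, a contradiction. ∎

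**Proof of Theorem 3.** We construct two pairs of distributions.

*Dependence on $\varepsilon$.* Define $\lambda>0$ by $(4+\lambda)e^\lambda=1/(28\varepsilon)$. Then $\lambda>1$, $\frac16\ln(1/\varepsilon)\le\lambda\le\ln(1/\varepsilon)$, and $\lambda=\ln(1/\varepsilon)-O(\ln\ln(1/\varepsilon))$. Put

$$
u=\frac{2\lambda}{\ln B+4\ln(1/\varepsilon)},\qquad
\Phi_\lambda(z)=(1-z)^2\exp\Big(-\lambda\frac{1+z}{1-z}\Big)=\sum_j\Delta_jz^j .
$$

The exponential has modulus at most $1$ in the unit disc, so $|(z\Phi_\lambda)'|\le8+2\lambda$ there. Parseval's identity gives

$$
\sum_j(j+1)^2\Delta_j^2\le(8+2\lambda)^2. \tag{4}
$$

This bound holds for every positive value of the parameter $\lambda$. By Cauchy–Schwarz, $L:=\sum_j|\Delta_j|\le16+4\lambda$. Evaluating at $0$, and taking limits at $1$ and $-1$, gives $\Delta_0=e^{-\lambda}$, $\sum_j\Delta_j=0$, and $L\ge4$.

Let $\nu$ be the geometric distribution on $\{0,1,\dots\}$ with random mean $\xi/(u(1-\xi))$, where $\xi$ is uniform on $(0,1)$. Thinning multiplies the mean of a geometric variable by $u$ and keeps it geometric. So the thinning of $\nu$ gives $j$ the mass

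$$
\int_0^1\xi^j(1-\xi)\,d\xi=\frac1{(j+1)(j+2)}.
$$

Let $\Delta^\pm$ be the positive and negative parts of $\Delta$, and set

$$
\mu_\pm=\nu/2+\Delta^\pm/L .
$$

These are probability distributions whose masses at $0$ differ by $e^{-\lambda}/L\ge7\varepsilon$.

The difference of their thinnings has generating function

$$
\Phi_\lambda(1-u+uw)/L=u^2e^{-\lambda(1/u-1)}\,\Phi_{\lambda/u}(w)/L .
$$

Each thinning gives $j$ mass at least $1/(4(j+1)^2)$. Applying (4) with parameter $\lambda/u$ bounds their $\chi^2$ divergence by

$$
\frac{4u^4(8+2\lambda/u)^2}{16}\,e^{-2\lambda(1/u-1)}
\le(4+\lambda)^2e^{2\lambda}e^{-2\lambda/u}=\frac{\varepsilon^2}{784B}.
$$

By Pinsker's inequality, the $n$-fold products are within $\sqrt{n\chi^2/2}<1/4$.

Now add $k-1$ to $K$ under both distributions. This gives condition 1 of Lemma 5. It preserves condition 2, because it only adds an independent binomial to each observation.

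For condition 3, (4) gives $\sum_{j>x}|\Delta_j|=O(\lambda/\sqrt x)$. A binomial variable reaches the integer part of its mean with probability at least $1/2$, so the thinning of $\nu$ shows that $\nu(K>x)\le2/(ux)$. Both tails are $o(B^{-2})$ at $x=B^5-k$. Lemma 5 therefore gives $p^r>u$.

*Dependence on $k$.* Paturi [8] proved that, for an absolute $c_0>0$ and all $M\ge2k$, a polynomial within $1/3$ of $\mathbf 1[K\ge k]$ on $\{0,\dots,M\}$ has degree at least $c_0\sqrt{kM}$. Let $d$ be the least such degree. By linear programming duality, there are distributions $\mu_\pm$ on $\{0,\dots,M\}$ with equal moments of all orders below $d$ and with $|\alpha_+-\alpha_-|>2/3$.

For a small absolute constant $c_1>0$, put

$$
u=\frac{c_1k}{\ln B},\qquad M=\Big\lfloor\Big(\frac{c_0}{4eu}\Big)^2k\Big\rfloor .
$$

Then $M\ge2k$, $2euM/d\le1/2$, and $d=\Omega(k/u)=\Omega(\ln B/c_1)$.

The generating function of $\mathrm{Bin}(K,u)$ is $\sum_j\binom Kju^j(w-1)^j$. The terms with $j<d$ have equal expectations under $\mu_+$ and $\mu_-$. So the $\ell_1$ distance between the thinnings is at most

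$$
\sum_{j\ge d}\binom Mj(2u)^j\le\sum_{j\ge d}(2euM/j)^j\le2^{1-d}.
$$

For small $c_1$, this is at most $1/(4n)$. Also $M\le B^5$. Lemma 5 gives $p^r>c_1k/\ln B$, and the two bounds together prove the theorem. ∎

## Appendix D. Details on Alternation

**Proof of Theorem 4.** Let $b$ be a large multiple of $10$. The binary entropy satisfies $H(0.1)<1/2$. By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subseteq\{0,1\}^b$ of dimension $b/2$ whose dual has minimum distance greater than $b/10$. Any $b/10$ coordinates of a uniform codeword are therefore independent uniform bits.

There are $2^b$ objects, each with a word $w_o\in\{0,1\}^b$ that is stored only in the inner tables.

- Table $R_1$ holds $b2^{b/2}$ copies of each codeword.
- Table $R_2$ holds the tuples $(o,j,w_o[j])$ for all objects $o$ and positions $j$.

Thus $N=2b2^b$. The predicate $\theta(o,y,z)$ says that $z$ either belongs to another object or agrees with the codeword $y$ at its position. The words $w_o$ are independent. They are uniform in $\mathcal C$ under the first distribution, and uniform in $\{0,1\}^b$ under the second.

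Under the first distribution, an object fails the filter only if every copy of its codeword is deleted. Deleting $N/200=b2^b/100$ tuples eliminates at most $2^{b/2}/100$ codewords. By Chernoff's bound, with probability $1-o(1)$ no codeword is used by more than $2\cdot2^{b/2}$ objects. So at most a $1/50$ fraction of the objects fail.

Under the second distribution, a word is within distance $b/10$ of $\mathcal C$ with probability at most $2^{(H(0.1)-1/2)b}$. By Markov's inequality, with probability $1-o(1)$ only an $o(1)$ fraction of the objects have such words. Any other object passes the filter only after more than $b/10$ of its own tuples are deleted. So at most a $1/10+o(1)$ fraction of the objects pass.

Finally, condition on which positions of the tables are sampled. If no object has more than $b/10$ sampled tuples in $R_2$, the two sample distributions are identical. At rate $p=10^{-5}$, this condition fails with probability at most

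$$
2^b\binom b{b/10}p^{b/10}\le\big(2^{3/2}\cdot10^{-1/2}\big)^b=o(1).\qquad∎
$$
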